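# Extragradient Methods with Constant Step Size for Lipschitz Accretive Operators in 2-Uniformly Smooth Banach Spaces with Power-Type Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $E$ be a 2-uniformly smooth Banach space whose modulus of convexity is of power type, for example $L_p$ with $2\le p<\infty$. We prove that, for every Lipschitz accretive operator $B:E\to E$ with a zero, Korpelevich's extragradient method with a sufficiently small constant step converges weakly to a zero. The residual of the last iterate is $O(n^{-1/2})$, as in Hilbert spaces. The admissible step depends only on the Lipschitz constant and on the smoothness and convexity constants of $E$. The same holds for Popov's method. For solvable Lipschitz accretive variational inequalities on sunny nonexpansive retracts, we obtain these conclusions for an extrapolated form of Tseng's method. Neither inverse-strong accretivity nor weak continuity of the duality mapping is assumed. An example shows that the relative error criterion behind the Hilbert space theory does not even ensure boundedness in this class of spaces.

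**Keywords:** extragradient method; accretive operator; variational inequality; Lipschitz pseudocontraction; last-iterate rate; 2-uniformly smooth Banach space

---

## 1. Introduction

Let $E$ be a smooth real Banach space. Its normalized duality mapping $J:E\to E^*$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. A possibly multivalued operator $A$ in $E$ is *accretive* if
$$\langle a-a',J(y-y')\rangle\ge0\qquad\text{whenever } a\in Ay,\ a'\in Ay'.$$
It is *m-accretive* if, moreover, $I+A$ is onto. The resolvent $(I+A)^{-1}$ is then a nonexpansive mapping on $E$ whose fixed points are the zeros of $A$. A mapping $S$ is *pseudocontractive* if $I-S$ is accretive. A mapping $B$ is *inverse-strongly accretive* if $\langle Bx-By,J(x-y)\rangle\ge\alpha\|Bx-By\|^2$ for some $\alpha>0$ and all $x,y$ in its domain.

Given a closed convex set $C\subset E$ and an accretive mapping $B:C\to E$, consider the variational inequality of Aoyama, Iiduka and Takahashi [2]: find $x^*\in C$ with
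$$\langle Bx^*,J(x-x^*)\rangle\ge0,\qquad\forall x\in C.\tag{1}$$
Its solution set is written $\mathrm{VI}(C,B)$. When $C=E$, problem (1) is the equation $Bx^*=0$, and Korpelevich's extragradient method [3] reads
$$y_n=x_n-\lambda Bx_n,\qquad x_{n+1}=x_n-\lambda By_n.\tag{2}$$

In a Hilbert space, (2) converges weakly for every $L$-Lipschitz monotone $B$ with a zero and every constant step $0<\lambda<1/L$; see [3,4]. The methods of Popov [5] and Tseng [6] behave similarly. The residual of the last iterate has order $n^{-1/2}$; see [7–9].

For accretive operators in Banach spaces, the available schemes give up part of this statement. The method of [2] requires inverse-strong accretivity, which excludes even a rotation of the plane through a right angle. Ceng and Yuan [1] study systems of inequalities of type (1) in uniformly convex, 2-uniformly smooth spaces with a weakly sequentially continuous duality mapping. Their scheme is modelled on Korpelevich's, but its operators are again inverse-strongly accretive, and Lipschitz pseudocontractions enter through an implicit step. Explicit schemes such as that of Chidume and Zegeye [10] use regularization and steps tending to zero. Constant steps are available for weighted $\ell_1$ and $\ell_\infty$ norms on $\mathbb R^d$ [11]. The Bregman versions of (2) in [12,13] concern a different problem, with monotone operators from $E$ to $E^*$.

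This leaves the question of whether (2) itself converges, with a constant step, for all Lipschitz accretive operators with a zero on a space such as $L_4$. To our knowledge, it has not been answered. We answer it affirmatively in every 2-uniformly smooth space with modulus of convexity of power type, and we recover the Hilbert space rate (Theorem 2). We then obtain the same conclusions for (1), when $C$ is a sunny nonexpansive retract, using a variant of Tseng's method (Theorem 3).

The Hilbert space proof does not carry over. For a zero $z$, it uses
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\|x_n-y_n\|^2+\|x_{n+1}-y_n\|^2$$
together with the relative error bound $\|x_{n+1}-y_n\|\le\lambda L\|x_n-y_n\|$. Solodov and Svaiter [14] developed this into a general theory. If $E$ has convexity of power type $s>2$, the negative term is only guaranteed to have order $s$, so it cannot absorb the positive one. The case $s=2$ occurs only in spaces isomorphic to a Hilbert space [15]. Example 2 shows that the relative error bound alone is indeed insufficient.

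We use a further property of (2): the error $x_{n+1}-y_n$ is controlled by *second* differences of the iterates. Second differences do not change when a uniform motion is subtracted. We show that subtracting the mean velocity from a short piece of a long trajectory produces an approximate trajectory with much smaller speed. Repeating this at successive time scales gains a logarithmic factor in the error, which makes the errors square summable.

Two tools are adapted from earlier work. Lemma 2(ii) is a power-type form of Bruck's approximate affinity inequality [16]. Lemma 4 combines a perturbed Crandall–Liggett recursion [17] with a random walk, in the spirit of the asymptotic regularity estimates in [18,19].

## 2. Preliminaries

We say that $E$ satisfies **(H)** if it is 2-uniformly smooth and its modulus of convexity is bounded below by a positive multiple of $t^s$ for some $s\ge2$. Increasing $s$ preserves this property, so we take $s$ to be an integer. For $2\le p<\infty$, the spaces $L_p$, $\ell_p$ and $W^{k,p}$ and the Schatten classes $S_p$ satisfy (H); see [20,21]. Complex spaces are regarded as real ones. The $\ell_2$-sum of two spaces satisfying (H) also satisfies (H) [22]. Put $J_sx=\|x\|^{s-2}Jx$.

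**Lemma 1** (see [20]). *If $E$ satisfies* (H)*, there are $K,c>0$ such that, for all $x,y\in E$,*
$$\|x\|^2+2\langle y,Jx\rangle\le\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+K\|y\|^2,\tag{3}$$
$$\|x+y\|^s\ge\|x\|^s+s\langle y,J_sx\rangle+c\|y\|^s.\tag{4}$$

From now on $E$ satisfies (H). We write $X\lesssim Y$ if $X$ is at most $Y$ times a constant depending only on $K$, $s$ and $c$.

**Proposition 1** (see [23]). *A retraction $\Pi_C$ of $E$ onto a closed convex set $C$ is sunny and nonexpansive if and only if $\langle x-\Pi_Cx,J(y-\Pi_Cx)\rangle\le0$ for all $x\in E$ and $y\in C$.*

Suppose that such a retraction exists. For $y\in C$, define the cone
$$N_C(y)=\{\nu\in E:\langle\nu,J(x-y)\rangle\le0\ \text{ for all }x\in C\}.$$
Adding two of the defining inequalities shows that $N_C$ is accretive. Together with Proposition 1, this shows that $y=\Pi_Cx$ if and only if $x-y\in N_C(y)$.

**Proposition 2** (see [16,24]). *Let $T$ be a nonexpansive self-mapping, with a fixed point, of a uniformly convex Banach space with a Fréchet differentiable norm. If $T^{n+1}x-T^nx\to0$, then $\{T^nx\}$ converges weakly to a fixed point of $T$.*

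**Lemma 2.** *Let $0\le\theta<1$.*

*(i) If $\bar v=(1-\theta)v_0+\theta v_1$, then*
$$c\,\theta\|v_1-\bar v\|^s\le(1-\theta)\|v_0\|^s+\theta\|v_1\|^s-\|\bar v\|^s.$$

*(ii) If $T:E\to E$ is nonexpansive and $p_\theta=(1-\theta)p+\theta p'$, then*
$$\|Tp_\theta-(1-\theta)Tp-\theta Tp'\|^s\le c^{-1}\theta^{s-1}\big(\|p-p'\|^s-\|Tp-Tp'\|^s\big).$$

*(iii) If $X$, $X'$ and $d$ have norms at most $r$, then*
$$\big|\,\|X-d\|^s-\|X'-d\|^s-\|X\|^s+\|X'\|^s\big|\lesssim r^{s-2}\|d\|\,\|X-X'\|.$$

**Proof.** For (i), apply (4) with $x=\bar v$ and $y=v_i-\bar v$, and average with weights $1-\theta$ and $\theta$.

For (ii), we may assume $\theta>0$. Apply (i) to $v_1=(Tp_\theta-Tp)/\theta$ and $v_0=(Tp'-Tp_\theta)/(1-\theta)$. Both vectors have norm at most $\|p-p'\|$, and $\bar v=Tp'-Tp$.

For (iii), inequality (3) gives
$$\begin{aligned}\|y\|^2+2\langle x+h-y,Jy\rangle&\le\|x+h\|^2\\&\le\|y\|^2+2\langle x-y,Jy\rangle+K\|x-y\|^2+2\langle h,Jx\rangle+K\|h\|^2.\end{aligned}$$
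Letting $h$ range over the sphere of radius $\|x-y\|$, we see that $J$ is $K$-Lipschitz. Hence $J_s$ has Lipschitz constant $\lesssim r^{s-2}$ on the ball of radius $2r$. With $X_t=X'+t(X-X')$, the expression in (iii) equals
$$s\Big|\int_0^1\langle X-X',J_s(X_t-d)-J_sX_t\rangle\,dt\Big|,$$
and the estimate follows. $\square$

**Lemma 3.** *Let $R$ be the resolvent of an m-accretive operator $A$, and put $T_ex=R(x-e)+e$. For all $x,x',e,e'\in E$ and $\theta\in[0,1]$,*
$$\|T_ex-T_{e'}x'\|^2\le\|(1-\theta)(T_ex-T_{e'}x')+\theta(x-x')\|^2+K\|e-e'\|^2.$$

**Proof.** Put $z=R(x-e)-R(x'-e')$, $d=e-e'$ and $b=(x-T_ex)-(x'-T_{e'}x')$. Since $x-T_ex\in AR(x-e)$, and likewise for $x'$, we have $\langle b,Jz\rangle\ge0$. By (3),
$$\|z+d\|^2\le\|z\|^2+2\langle d+\theta b,Jz\rangle+K\|d\|^2\le\|z+d+\theta b\|^2+K\|d\|^2.$$
This is the assertion. $\square$

**Definition 1.** A *path* on an interval $Q$ of integers consists of an m-accretive operator $A$, with resolvent $R$, and vectors $x_k$ for $k\in Q\cup(Q+1)$ and $e_k$ for $k\in Q$. For $k\in Q$ we put
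$$a_k=x_k-x_{k+1},\qquad p_k=x_k-e_k,\qquad y_k=x_{k+1}-e_k,$$
$$u_k=\|a_k\|+\|e_k\|,\qquad \eta_k=\|Rp_k-y_k\|.$$

Since $p_k=y_k+a_k$, the *defect* $\eta_k$ vanishes exactly when $a_k\in Ay_k$.

**Lemma 4.** *For each integer $M\ge1$ there is a random pair $(\alpha,\beta)$ of integers in $[0,M]$ such that $g=\alpha-\beta+1$ satisfies*
$$g\ge0,\qquad\mathbb Eg=1,\qquad\mathbb P(g>0)\le M^{-1/2},$$
*and such that every path on an interval containing $[n-M,n]$ satisfies*
$$\|a_n\|\le\mathbb E\|x_{n+1-\beta}-x_{n-\alpha}\|+5\Big(K\sum_{\tau=0}^M\frac{\|e_{n-\tau}\|^2}{\tau+1}\Big)^{1/2}+8\sum_{\tau=0}^M\eta_{n-\tau}.\tag{5}$$

**Proof.** Fix $\sigma>0$ and put $f(i,j)=\max\{\|x_j-x_i\|,\sigma(j-i)\}$ for $i\le j$. For $i<j$, let
$$\bar f=\tfrac12\big(f(i-1,j)+f(i,j-1)\big),$$
so that $\bar f\ge\sigma(j-i)$. The point $T_{e_k}x_k$ is at distance $\eta_k$ from $x_{k+1}$, and
$$(x_j-x_i)+(x_{j-1}-x_{i-1})=(x_j-x_{i-1})+(x_{j-1}-x_i).$$
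Lemma 3 with $\theta=1/2$ therefore gives
$$\|x_j-x_i\|\le\big(\bar f^{\,2}+K\|e_{j-1}-e_{i-1}\|^2\big)^{1/2}+2(\eta_{i-1}+\eta_{j-1}).$$
Consequently,
$$f(i,j)\le\bar f+\frac{K(\|e_{i-1}\|^2+\|e_{j-1}\|^2)}{\sigma(j-i)}+2(\eta_{i-1}+\eta_{j-1}).\tag{6}$$

Start a random walk at $(n,n+1)$. At each step, decrease one of the two coordinates by one, each with probability $1/2$. Stop on reaching the diagonal or after $M$ steps, whichever comes first, and call the final state $(n-\alpha,n+1-\beta)$. The difference of the coordinates is a stopped simple random walk started at $1$. Hence $\mathbb Eg=1$ and
$$\mathbb P(g>0)=2^{-M}\binom M{\lfloor M/2\rfloor}\le M^{-1/2}.$$

Let $0\le l\le k$ and $k+l<M$. By the ballot theorem, the state $(n-k,n+1-l)$ is visited with probability
$$\frac{k-l+1}{k+1}\,\pi_{kl},\qquad\text{where }\pi_{kl}=\binom{k+l}{l}2^{-k-l}.$$
The factor $k-l+1$ cancels the denominator $j-i$ in (6). Every row and every column of $(\pi_{kl})_{k,l\ge0}$ has sum $2$, and $1/(k+1)\le1/(l+1)$. Iterating (6) along the walk thus yields
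$$\|a_n\|\le\mathbb E\|x_{n+1-\beta}-x_{n-\alpha}\|+\sigma+\frac{6K}{\sigma}\sum_{\tau=0}^M\frac{\|e_{n-\tau}\|^2}{\tau+1}+8\sum_{\tau=0}^M\eta_{n-\tau}.$$
Taking the infimum over $\sigma$ proves (5). $\square$

## 3. Main Results

We first prove a convergence principle that covers all the methods considered here.

**Theorem 1.** *Let $E$ satisfy* (H)*. There are $\varepsilon\in(0,1/4]$ and $\Gamma>0$, depending only on $K$, $s$ and $c$, with the following property. Let $A$ be an m-accretive operator in $E$ with a zero $z$, and suppose that*
$$a_n:=x_n-x_{n+1}\in Ay_n,\qquad e_n:=x_{n+1}-y_n,\qquad n\ge0.$$
*Assume one of the following two conditions:*

*(a) $A:E\to E$ is $\varepsilon$-Lipschitz, and $\|e_n\|\le\|a_n-a_{n-1}\|+\varepsilon\|e_{n-1}\|$ for all $n\ge1$;*

*(b) $\|e_n\|\le\varepsilon\|a_n-a_{n-1}\|$ for all $n\ge1$.*

*Then $\sum_n\|e_n\|^2<\infty$,*
$$\|a_n\|+\|e_n\|\le\frac{\Gamma(\|x_0-z\|+\|e_0\|)}{\sqrt{n+1}},\qquad n\ge0,\tag{7}$$
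*and $\{x_n\}$ and $\{y_n\}$ converge weakly to the same zero of $A$.*

**Proof.** Let $0<\varepsilon\le1/4$. Its value will be restricted in Steps 5 and 6, and no implied constant depends on it.

Call a path on $Q$ *admissible* if it satisfies (a) or (b), the inequality being required whenever $n-1,n\in Q$. An admissible path may have nonzero defects. For a sequence $f$ of vectors or numbers, write
$$|f|_I=\Big(\sum_{k\in I}\|f_k\|^s\Big)^{1/s}.$$
Let $F(n)$ be the least constant such that
$$|e|_{Q'}\le F(n)\big(|u|_Q+n|\eta|_Q\big)\tag{8}$$
for every admissible path on an interval $Q$ of $3n$ integers, where $Q'$ is the middle third of $Q$. The main task is to show that $F$ decays at least logarithmically along a suitable sequence of scales.

**Step 1.** We show that $F(n)\le4\varepsilon+4/n$.

It suffices to prove that admissible paths satisfy
$$\|e_k\|\le2\varepsilon(u_k+u_{k-1})+2(\eta_k+\eta_{k-1}).\tag{9}$$
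This is clear in case (b). In case (a), the vector $ARp_k=p_k-Rp_k$ is within $\eta_k$ of $a_k$, and $Rp_k$ is within $\eta_k$ of $y_k$. Hence
$$\|a_k-a_{k-1}\|\le\varepsilon\|y_k-y_{k-1}\|+2(\eta_k+\eta_{k-1}).$$
Since $\|y_k-y_{k-1}\|\le u_k+\|e_{k-1}\|$, inequality (9) follows.

We now fix notation for Steps 2–4. Let $m\ge3$ be an integer, and set
$$H=m^{3s},\qquad M=m^{8s},\qquad P=2s^2+9s,\qquad n=m^P.$$
Take an admissible path on an interval $Q$ of $3n$ integers. Admissibility is preserved when $x$, $e$ and $A$ are replaced by $rx$, $re$ and $rA(\cdot/r)$, with $r>0$. To estimate $F(n)$, we may therefore assume that
$$|u|_Q+n|\eta|_Q=1.$$

Enlarge $Q'$ repeatedly by $2M$ integers on each side. This can be done at least $m^{2s^2}$ times inside $Q$, and the added layers are disjoint. Hence there is an interval $I\supset Q'$ whose enlargement $I_2\subset Q$ by $2M$ on each side satisfies
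$$|u|_{I_2\setminus I}\le m^{-2s}.\tag{10}$$
Let $I_1$ be the enlargement of $I$ by $M$ on each side, and put
$$t=|e|_I\le1,\qquad V_k=\frac1H\sum_{r=0}^{H-1}a_{k+r}.$$
By (10), we have $|e|_{I_2}\le t+m^{-2s}$.

**Step 2.** We show that the velocities are close to their means:
$$|a-V|_{I_1}^s\lesssim t\log m+m^{-s}.\tag{11}$$

Put $w_k=(a_k+V_k)/2$. For $i<j$,
$$\sum_{k=i}^{j-1}a_k=x_i-x_j,\qquad\sum_{k=i}^{j-1}V_k=\frac1H\sum_{r=0}^{H-1}(x_{i+r}-x_{j+r}).$$
It follows that
$$\|x_i-x_j\|\le\sum_{k=i}^{j-1}\|w_k\|+\frac12\sum_{r=0}^{H-1}\big(\|a_{i+r}\|+\|a_{j+r}\|\big).$$
Fix a value of the pair $(\alpha,\beta)$ in Lemma 4. The sequence $k\mapsto x_{k+1-\beta}-x_{k-\alpha}$ vanishes if $g=0$. If $g>0$, the last inequality bounds its $|\cdot|_I$-norm by $g|w|_{I_1}+H$.

Take $|\cdot|_I$-norms in (5), using Minkowski's inequality in $\ell_s$ and $\ell_{s/2}$. This gives
$$|a|_I\le|w|_{I_1}+\frac H{\sqrt M}+5\sqrt{K\big(1+\log(M+1)\big)}\;|e|_{I_2}+\frac{8(M+1)}n.$$
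By (10) and the choice of $H$, $M$ and $n$,
$$|a|_{I_2}-|w|_{I_1}\lesssim t\log m+m^{-s}.$$
Both $|V|_{I_1}$ and $|w|_{I_1}$ are at most $|a|_{I_2}\le1$. Lemma 2(i) with $\theta=1/2$ now gives
$$|a-V|_{I_1}^s\lesssim|a|_{I_2}^s-|w|_{I_1}^s\le s\big(|a|_{I_2}-|w|_{I_1}\big),$$
which proves (11).

**Step 3.** We show that $R$ almost preserves the lengths of long chords. Precisely, the nonnegative numbers
$$G_k=\|p_{k+H}-p_k\|^s-\|Rp_{k+H}-Rp_k\|^s$$
satisfy
$$\sum_{k\in I_1}G_k\lesssim H^{s-2}.\tag{12}$$

Put
$$X_k=x_{k+H}-x_k=-HV_k,\qquad d_k=e_{k+H}-e_k,\qquad\rho_k=\sum_{r=0}^H(u_{k+r}+\eta_{k+r}).$$
Then $|\rho|_{I_1}\le H+1$ and $\|X_k-X_{k+1}\|\le u_k+u_{k+H}$. Moreover,
$$p_{k+H}-p_k=X_k-d_k,\qquad y_{k+H}-y_k=X_{k+1}-d_k.\tag{13}$$
Replacing $Rp_k$ and $Rp_{k+H}$ by $y_k$ and $y_{k+H}$ changes $G_k$ by at most $s\rho_k^{s-1}(\eta_k+\eta_{k+H})$. By Lemma 2(iii),
$$G_k-\big(\|X_k\|^s-\|X_{k+1}\|^s\big)\lesssim\rho_k^{s-2}(u_k+u_{k+H})^2+\rho_k^{s-1}(\eta_k+\eta_{k+H}).$$
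Sum over $I_1$ and apply Hölder's inequality. With $k_0=\min I_1$, we obtain
$$\sum_{k\in I_1}G_k\lesssim\|X_{k_0}\|^s+H^{s-2}+\frac{H^{s-1}}n.$$
The interval $[k_0,k_0+H-1]$ lies in $I_2\setminus I$. Thus (10) gives $\|X_{k_0}\|^s\le H^{s-1}m^{-2s^2}\le H^{s-2}$, and (12) follows.

**Step 4.** We show that, for a constant $C_1$ depending only on $K$, $s$ and $c$,
$$F(m^P)\le C_1F(m)\Big[\big(F(m)\log m\big)^{1/(s-1)}+\frac1m\Big].\tag{14}$$

Cover $I$ by disjoint consecutive blocks of $m$ integers, each meeting $I$. Enlarge each block by $m$ on both sides to a window $W$ of $3m$ integers. All the windows lie in $I_1$, and each integer belongs to at most three of them.

Fix a window $W$ and put $b=\max W$ and $v=V_b$. Define a new path on $W$ by
$$\tilde Ay=Ay-v,\qquad\tilde x_k=x_k-(b+1-k)v,\qquad\tilde e_k=e_k.$$
The operator $\tilde A$ is m-accretive, with resolvent $p\mapsto R(p+v)$. We have $\tilde a_k=a_k-v$, so the differences $a_k-a_{k-1}$ are unchanged. In case (a), the Lipschitz constant is also unchanged. The new path is therefore admissible, and its defects are
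$$\tilde\eta_k=\|R(p_k-jv)-(y_k-jv)\|,\qquad j=b-k\in[0,3m).$$

To estimate them, put
$$\gamma_W=\frac1H\sum_{i\in W}(u_i+u_{i+H}).$$
Since $V_{i+1}-V_i=(a_{i+H}-a_i)/H$, each of $\|V_k-v\|$, $\|V_{k+1}-v\|$ and $\|d_k\|/H$ is at most $\gamma_W$ for $k\in W$. Hölder's inequality gives
$$\sum_W3m\,\gamma_W^s\lesssim(m/H)^s.\tag{15}$$

Let $\theta=j/H$. By (13),
$$\begin{aligned}(1-\theta)p_k+\theta p_{k+H}&=p_k-jV_k-\theta d_k,\\(1-\theta)y_k+\theta y_{k+H}&=y_k-jV_{k+1}-\theta d_k.\end{aligned}$$
These points are within $6m\gamma_W$ of $p_k-jv$ and $y_k-jv$, respectively. Lemma 2(ii), applied to $R$, yields
$$\tilde\eta_k\le\big(c^{-1}(3m/H)^{s-1}G_k\big)^{1/s}+\eta_k+\eta_{k+H}+12m\gamma_W.$$
Using (12) and (15), we find
$$\sum_W|\tilde\eta|_W^s\lesssim\frac{m^{s-1}}H+n^{-s}+\Big(\frac{m^2}H\Big)^s\lesssim m^{-2s}.\tag{16}$$

Next, $\tilde u_k\le\|a_k-V_k\|+\gamma_W+\|e_k\|$. By (10), (11), (15) and $t\le1$,
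$$\sum_W|\tilde u|_W^s\lesssim t\log m+m^{-s}.\tag{17}$$

Apply (8) at scale $m$ to each of the new paths. Their middle thirds cover $I$, so (16) and (17) give
$$t^s\lesssim F(m)^s\big(t\log m+m^{-s}\big).$$
According to which term in the parentheses is larger, either $t^{s-1}\lesssim F(m)^s\log m$ or $t\lesssim F(m)/m$. Since $|e|_{Q'}\le t$, this proves (14).

**Step 5.** We return to the sequences of the theorem, which form an admissible path with zero defects. We show that, if $\varepsilon$ is small enough, every interval $I\subset[1,\infty)$ of $\ell$ integers satisfies
$$\sum_{k\in I}\|e_k\|^2\lesssim\omega(\ell)\,\ell\,U^2,\tag{18}$$
where
$$U=\max_{k\in I\cup(I-1)}u_k,\qquad\omega(\ell)=\min\big\{\varepsilon^2,(\log2\ell)^{-2}\big\}.$$

Choose an integer $m_0\ge3$, depending only on $K$, $s$ and $c$, such that $\delta=8(\log m_0)/m_0$ satisfies
$$C_1P\big(\delta^{1/(s-1)}+1/m_0\big)\le1.$$
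Require $\varepsilon\le1/m_0$, and put $m_{j+1}=m_j^P$. Step 1 gives $F(m_0)\log m_0\le\delta$. By (14) and induction,
$$F(m_j)\log m_j\le\delta,\qquad j\ge0.$$

The bound in (18) with $\varepsilon^2$ follows from (9). The logarithmic bound is trivial for $\ell<m_0^2$, because $\|e_k\|\le U$. Otherwise, let $m$ be the largest $m_j$ with $m_j^2\le\ell$. Then $\ell<m^{2P}$, so $F(m)\lesssim1/\log\ell$.

Cut $I$ into consecutive blocks of length $m$ and a remainder. Every full block except the first and the last is the middle third of an interval contained in $I$. Apply (8) to these blocks, and use $\|e_k\|\le U$ at the at most $3m$ remaining indices. This gives
$$\frac1\ell\sum_{k\in I}\|e_k\|^s\le3\big(F(m)^s+\ell^{-1/2}\big)U^s\lesssim\frac{U^s}{(\log2\ell)^s}.$$
Hölder's inequality completes the proof of (18). We also note that
$$\sum_{i=0}^\infty\omega(2^i)\lesssim\varepsilon.\tag{19}$$

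**Step 6.** We prove (7) and the square summability of $\{\|e_n\|\}$.

Fix $N\ge1$, and put
$$D=\|x_0-z\|+\|e_0\|,\qquad\Lambda=\max_{0\le k\le N}\sqrt{k+1}\,u_k.$$
Apply (18) to the intervals $[2^i,2^{i+1})\cap[1,N]$, using $\omega\le\varepsilon^2$ for the last one. On the $i$-th interval, $U^2\le2^{-i}\Lambda^2$. By (19),
$$\sum_{k=1}^N\|e_k\|^2\lesssim\varepsilon\Lambda^2.\tag{20}$$
Lemma 3, with $\theta=1$, $x'=z$ and $e'=0$, gives $\|x_{k+1}-z\|^2\le\|x_k-z\|^2+K\|e_k\|^2$. Therefore
$$\max_{k\le N+1}\|x_k-z\|\lesssim D+\sqrt\varepsilon\,\Lambda.\tag{21}$$

Now let $4\le n\le N$ and $M=\lfloor n/4\rfloor$. Cover the range $0\le\tau\le M$ by the blocks $2^i-1\le\tau\le2^{i+1}-2$ with $2^i\le M+1$. The corresponding indices $n-\tau$ and their predecessors lie in $[n/2-1,n]$, where $u_k^2\le2\Lambda^2/n$. By (18) and (19),
$$\sum_{\tau=0}^M\frac{\|e_{n-\tau}\|^2}{\tau+1}\lesssim\frac{\varepsilon\Lambda^2}n.$$
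In particular, this bounds $\|e_n\|^2$. The expectation in (5) is at most $2M^{-1/2}\max_{k\le N+1}\|x_k-z\|$. Combining (5) with (21), we get
$$\sqrt{n+1}\,u_n\lesssim D+\sqrt\varepsilon\,\Lambda.$$
For $n\le\min\{3,N\}$, the same estimate follows directly from (20) and (21).

Thus $\Lambda\le C_2(D+\sqrt\varepsilon\,\Lambda)$, where $C_2$ depends only on $K$, $s$ and $c$. Fix $\varepsilon\le\min\{1/4,1/m_0\}$ with $C_2\sqrt\varepsilon\le1/2$. Then $\Lambda\le2C_2D$ for every $N$. This proves (7), and (20) gives $\sum_k\|e_k\|^2<\infty$.

**Step 7.** We prove weak convergence.

For each $x\in E$, the orbit $\{R^kx\}$ is bounded. Lemma 4 with $e=0$ and $\eta=0$ shows that $R^{k+1}x-R^kx\to0$. By Proposition 2, for each $n$ the sequence $\{R^kx_n\}_k$ converges weakly to a zero $z_n$ of $A$. Repeated use of Lemma 3, with $\theta=1$ and $e'=0$, gives
$$\sup_{k\ge0}\|x_{n+k}-R^kx_n\|\le r_n:=\Big(K\sum_{k\ge n}\|e_k\|^2\Big)^{1/2}\longrightarrow0.$$
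Hence every weak cluster point of the bounded sequence $\{x_k\}$ is within $r_n$ of $z_n$, for every $n$. There is therefore only one such point, and it belongs to the closed set $A^{-1}0$. Since $E$ is reflexive and $x_{n+1}-y_n\to0$, both sequences converge weakly to it. $\square$

**Theorem 2.** *Let $E$ satisfy* (H)*, and let $\varepsilon$ and $\Gamma$ be as in Theorem 1. Let $B:E\to E$ be accretive and $L$-Lipschitz, with $B^{-1}0\ne\emptyset$. Let $0<\lambda\le\varepsilon/L$ and $x_0\in E$. Generate $\{x_n\}$ either by Korpelevich's method* (2) *or by Popov's method*
$$y_{-1}=x_0,\qquad y_n=x_n-\lambda By_{n-1},\qquad x_{n+1}=x_n-\lambda By_n.$$
*Then $\{x_n\}$ converges weakly to a zero of $B$, and*
$$\|Bx_n\|\le\frac{2\Gamma\operatorname{dist}(x_0,B^{-1}0)}{\lambda\sqrt n},\qquad n\ge1.$$

**Proof.** The operator $A=\lambda B$ is accretive and $\varepsilon$-Lipschitz. It is m-accretive by the contraction principle. In both methods, $a_n=Ay_n$.

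For Popov's method, $e_n=a_{n-1}-a_n$ for $n\ge1$. For Korpelevich's method,
$$e_n=Ax_n-Ay_n=(a_{n-1}-a_n)+(Ax_n-Ay_{n-1}),$$
and $x_n-y_{n-1}=e_{n-1}$. Thus condition (a) holds in both cases.

For every zero $z$, we have $\|e_0\|\le\varepsilon\|Ax_0\|\le\|x_0-z\|$. Moreover, $\lambda\|Bx_n\|\le\|a_{n-1}\|+\varepsilon\|e_{n-1}\|$. Theorem 1 gives the assertions. $\square$

For constrained problems we use Tseng's correction [6], but make the first evaluation of $B$ at an extrapolated point, as in Malitsky's reflected method [25].

**Theorem 3.** *Let $E$ satisfy* (H)*, and let $\varepsilon$ and $\Gamma$ be as in Theorem 1. Let $\Pi_C$ be a sunny nonexpansive retraction of $E$ onto a closed convex set $C$. Let $B:C\to E$ be accretive and $L$-Lipschitz, with $\mathrm{VI}(C,B)\ne\emptyset$. For $0<\lambda\le\varepsilon/(2L)$ and $x_{-1}=x_0\in E$, define*
$$\begin{cases}v_n=\Pi_C(2x_n-x_{n-1}),\\ y_n=\Pi_C(x_n-\lambda Bv_n),\\ x_{n+1}=y_n+\lambda(Bv_n-By_n),\qquad n\ge0.\end{cases}\tag{22}$$
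*Then $\{x_n\}$ and $\{y_n\}$ converge weakly to the same point of $\mathrm{VI}(C,B)$. Moreover, for all $n\ge0$ and $x\in C$,*
$$\langle By_n,J(x-y_n)\rangle\ge-\frac{2\Gamma\operatorname{dist}(x_0,\mathrm{VI}(C,B))}{\lambda\sqrt{n+1}}\,\|x-y_n\|.\tag{23}$$

**Proof.** The operator $A=\lambda B+N_C$ is accretive, and $A^{-1}0=\mathrm{VI}(C,B)$. For $p\in E$, the contraction $y\mapsto\Pi_C(p-\lambda By)$ of $C$ has a fixed point, which satisfies $p\in y+Ay$. So $A$ is m-accretive. By (22),
$$a_n=(x_n-\lambda Bv_n-y_n)+\lambda By_n\in Ay_n.$$

Put $a_{-1}=0$. Since $\Pi_Cy_n=y_n$,
$$\|e_n\|\le\lambda L\|v_n-y_n\|\le\lambda L\|2x_n-x_{n-1}-y_n\|\le\lambda L\big(\|a_n-a_{n-1}\|+\|e_n\|\big).$$
This gives condition (b), and also $\|e_0\|\le\varepsilon\|a_0\|$. For a zero $z$ of $A$,
$$\|a_0\|=\|p_0-Rp_0\|\le2\big(\|x_0-z\|+\|e_0\|\big).$$
As $\varepsilon\le1/4$, we conclude that $\|e_0\|\le\|x_0-z\|$. Theorem 1 now applies. Inequality (23) follows from (7) and the inclusion $a_n-\lambda By_n\in N_C(y_n)$. $\square$

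The first example below shows that the exponent $1/2$ in Theorem 2 cannot be improved; compare [7]. The second shows that condition (b) cannot be replaced by the usual relative error criterion.

**Example 1.** Let $E=\mathbb C$ be the Euclidean plane, and fix $n\ge\max\{2,(\lambda L)^{-2}\}$. The operator $Bx=ix/(\lambda\sqrt n)$ is accretive and $L$-Lipschitz. Each step of (2) multiplies $|x_k|^2$ by $1-1/n+1/n^2$. Hence
$$|Bx_n|\ge\frac{|x_0|}{2\lambda\sqrt n}.$$

**Example 2.** Let $2<p<\infty$ and $E=\ell_p(\mathbb C)\oplus_2\mathbb R^2$, which satisfies (H). We construct an m-accretive operator $A$ with a zero and, for every $\sigma>0$, an unbounded sequence $\{x_n\}$ and points $y_n$ such that
$$x_n-x_{n+1}\in Ay_n,\qquad\|x_{n+1}-y_n\|\le\sigma\|x_n-y_n\|.$$

On $\ell_p(\mathbb C)$, let $A_1\xi=(i2^{-j}\xi_j)_{j\ge1}$. On $\mathbb R^2$, let $f(r,w)=w^2/(2r)$ for $r>0$, let $f(0,0)=0$, and let $f=+\infty$ elsewhere. The function $f$ is convex and lower semicontinuous. Thus $A=A_1\times\partial f$ is m-accretive, and $0\in A0$.

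Put $\xi^0=(j^{-1/2})_{j\ge1}$, $\xi^{n+1}=(I+A_1)^{-1}\xi^n$ and $b_n=\|A_1\xi^{n+1}\|$. Then $b_n$ decreases to zero. For $4^{j-1}\le n<4^j$, the $j$-th coordinate gives
$$b_n^2\ge\frac{4^{-j}}j\,(1+4^{-j})^{-n-1}\ge\frac{4^{-j}}{3j}.$$
Hence $\sum_nb_n^2=\infty$.

Set $\delta_n=\sigma b_n/2$ and $r_0=1$. Define $r_{n+1}>r_n$ and $w_n$ by
$$r_{n+1}=r_n+\frac{\delta_n^2}{2r_{n+1}^2},\qquad w_n=\sum_{k\ge n}\frac{(-1)^k\delta_k}{r_{k+1}}.$$
The series is alternating with decreasing terms, so $|w_n|\le\delta_n$. Let
$$x_n=(\xi^n,r_n,w_n),\qquad y_n=\big(\xi^{n+1},r_{n+1},(-1)^n\delta_n\big).$$
Since $\nabla f(r,w)=(-w^2/(2r^2),\,w/r)$, we have $x_n-x_{n+1}\in Ay_n$. Also,
$$\|x_{n+1}-y_n\|\le2\delta_n=\sigma b_n\le\sigma\|x_n-y_n\|.$$
If $\{r_n\}$ were bounded, its recursion would imply $\sum_n\delta_n^2<\infty$. Therefore $\|x_n\|\to\infty$.

## 4. Applications

We apply Theorem 3 to two of the problems that occur in [1]. The first is the fixed point problem for a Lipschitz pseudocontraction, which can now be treated without an implicit step.

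**Theorem 4.** *Let $E$, $C$, $\varepsilon$ and $\Gamma$ be as in Theorem 3. Let $S:C\to C$ be an $\ell$-Lipschitz pseudocontraction with a fixed point. Apply* (22) *with $B=I-S$ and $0<\lambda\le\varepsilon/(2+2\ell)$. Then $\{y_n\}$ converges weakly to a fixed point of $S$, and*
$$\|y_n-Sy_n\|\le\frac{2\Gamma\operatorname{dist}(x_0,\operatorname{Fix}S)}{\lambda\sqrt{n+1}}.$$
*If $C$ is compact, the convergence is strong.*

**Proof.** The mapping $B$ is accretive and $(1+\ell)$-Lipschitz. Taking $x=Sx^*$ in (1) shows that $\mathrm{VI}(C,B)=\operatorname{Fix}S$. Apply Theorem 3, and take $x=Sy_n$ in (23). A weakly convergent sequence in a compact set converges in norm. $\square$

The second problem is a system of variational inequalities. Given $F_1,F_2:C\times C\to E$, we seek $(x^*,y^*)\in C\times C$ such that
$$\begin{cases}\langle F_1(x^*,y^*),J(x-x^*)\rangle\ge0,&\forall x\in C,\\ \langle F_2(x^*,y^*),J(y-y^*)\rangle\ge0,&\forall y\in C.\end{cases}\tag{24}$$

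**Theorem 5.** *Let $E$ and $C$ be as in Theorem 3. Suppose that $\mathbf F=(F_1,F_2)$ is accretive and $L$-Lipschitz in $E\oplus_2E$, and that* (24) *has a solution. Let $\varepsilon$ be the constant of Theorem 1 for $E\oplus_2E$, and let $0<\lambda\le\varepsilon/(2L)$. Then* (22)*, applied to $\mathbf F$ and $\Pi_C\times\Pi_C$, converges weakly to a solution of* (24)*, and the estimate* (23) *holds in $E\oplus_2E$.*

**Proof.** The duality mapping of $E\oplus_2E$ is $(x,y)\mapsto(Jx,Jy)$. Hence (24) is equivalent to (1) for $\mathbf F$ on $C\times C$. By Proposition 1, $\Pi_C\times\Pi_C$ is a sunny nonexpansive retraction. Theorem 3 applies. $\square$

The system in [1] is the case
$$F_1(x,y)=x-y+\mu_1B_1y,\qquad F_2(x,y)=y-x+\mu_2B_2x.$$
Under the assumptions made there on $B_i$ and $\mu_i$, the mapping $I-\mathbf F$ is nonexpansive. Theorem 5 requires only that it be a Lipschitz pseudocontraction.

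## 5. Conclusions

In 2-uniformly smooth spaces with power-type convexity, the methods of Korpelevich and Popov converge weakly, with a small constant step, for all solvable Lipschitz accretive equations. Their last iterates have residual $O(n^{-1/2})$. The extrapolated method (22) has the same properties for solvable Lipschitz accretive variational inequalities on sunny nonexpansive retracts.

The step-size constant produced by the proof is independent of the dimension, but it is small and we have not optimized it. The proof does not cover $L_p$ with $1<p<2$, or 2-uniformly smooth spaces that are merely uniformly convex. For $C\ne E$, it applies to (22) and leaves open the convergence of Korpelevich's original projected scheme.
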